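# A Sharp Pretraining Threshold for End-to-End Collaborative Deep Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**—Before a network is adapted online in a control system, one needs to know how accurate its initial weights must be. The collaborative algorithm of Li and Cheah updates a chain of two-layer sub-systems concurrently. However, its convergence argument assumes that pretraining has made the errors small, without saying how small. This paper determines the required accuracy. Consider $n$ sub-systems, a gain $\eta$, and noise-free data that are persistently exciting over windows of $N$ samples. Fine-tuning converges from a distance of order $(1+\eta N)^{-n}$ from the ideal weights. This order is optimal for almost every scalar-output sigmoid or tanh network whose input dimension and widths are at least $2n+2$. Without excitation, the sharp distance for avoiding an error burst during $N$ samples is $(1+\eta N)^{-n/2}$. The failing data are constructed with the Ax–Schanuel theorem. A first case study shows that backpropagation has exponents independent of depth. A second shows that the collaborative output can converge while the deepest sub-system does not.

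**Keywords**—Collaborative learning, Deep learning, Persistent excitation, Bursting

## I. INTRODUCTION

Deep networks used in control are often updated one sample at a time. The order of the samples is set by the task, so guarantees based on independent sampling may not apply. It is therefore useful to know from which initial weights an update law converges on every stream in a given class.

Layerwise learning reduces a deep network to small learning problems. In [2], it was analyzed for fully connected networks and applied to robots. In [1], Li and Cheah gave every hidden layer its own output layer, updated the resulting sub-systems concurrently, and combined them by a collaborative layer. However, their proof discards third-order terms on the ground that pretraining has made the errors small. It also defines the ideal weights of a sub-system relative to its current input, which the earlier layers keep changing.

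Other analyses retain this drift of the inputs. In [3], convergence to stationarity was proved for decoupled greedy learning, with random sampling and summable drift. In [4], the drift appears as a term in a stationarity bound. In [5], concurrent forward-forward training was shown to reach a residual neighborhood under Polyak–Łojasiewicz and sensitivity conditions. However, these results do not determine the region of attraction on an ordered stream.

More is known for a single adaptive filter. Convergence rates under persistent excitation are classical [6], and the worst rate was determined in [7]. In [8], [9], poor excitation and small disturbances were shown to cause bursting and parameter drift. In [10], backpropagation was shown to be locally $H^\infty$ optimal. Steering a learner through its data was studied for least squares in [11] and demonstrated on neural networks in [12]. However, these works do not give a sharp threshold for nonlinear networks with exact labels.

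This paper asks how accurate pretraining must be, as a function of the number of sub-systems. Theorem 1 gives a sufficient accuracy by extending the classical filter estimates to the cascade. Theorem 2, the main result, shows that this accuracy is also necessary for almost every sufficiently wide network. Each of the $n-1$ couplings between sub-systems contributes one factor to the threshold, and the terms discarded in [1] contribute one more. The matching bounds appear to be new even for $n=1$, which is online backpropagation with one hidden layer.

## II. PRETRAINING THRESHOLD OF COLLABORATIVE LEARNING

The input $h_0=x$ lies in a compact set $K\subset\mathbb R^d$. For $j=1,\dots,n$, the $j$th sub-system computes

$$
z_j=W_jh_{j-1}+b_j,\quad h_j=\sigma(z_j)\in\mathbb R^{m_j},\quad f_j=a_j\cdot h_j+a_{j0},\quad \hat y_j=\phi(f_j). \tag{1}
$$

Here $\sigma$ is the logistic sigmoid or tanh, and $\phi$ is smooth with $\phi'>0$. Let $\theta_j=(W_j,b_j,a_j,a_{j0})$, and let $\nabla_j$ denote the gradient in $\theta_j$. With $e_j=\hat y_j-y$, all sub-systems are updated concurrently by

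$$
\theta_j(k+1)=\theta_j(k)-\eta\,l_j\,e_j(k)\,\nabla_jf_j(\theta(k),x(k)), \tag{2}
$$

where $0<\eta\le1$ and the $l_j>0$ are fixed. These are the laws (14) and (15) of [1], for a scalar output and with biases included. The collaborative layer does not act on $\theta$ and is treated in Section III-B.

Fix ideal weights $\theta^*$, and write

$$
u=\theta-\theta^*,\qquad F_j(x)=f_j(\theta^*,x),\qquad p_j(x)=\nabla_jf_j(\theta^*,x).
$$

A sample $(x,y)$ is *admissible* if every ideal sub-system fits it, that is, if

$$
x\in X=\{x\in K:F_1(x)=\dots=F_n(x)\},\qquad y=\phi(F_1(x)). \tag{3}
$$

This is a version of the ideal-weight hypothesis of [1] that does not depend on the trajectory. All streams below consist of admissible samples. A stream is *$(\mu,N)$-exciting* if

$$
\sum_{i=k}^{k+N-1}p_j(x(i))\,p_j(x(i))^T\succeq\mu N I\qquad\text{for all }j,k. \tag{4}
$$

Put $\Lambda=1+\eta N$. Positive constants $c,C$ may change from line to line. They depend only on the architecture, $\theta^*$, $K$, the $l_j$ and $\mu$.

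Let $\delta_j=f_j(\theta,x)-F_j(x)$. Then (2) becomes

$$
u_j(k+1)=u_j(k)-\eta\,\omega_j\delta_j\nabla_jf_j,\qquad \omega_j=l_j\int_0^1\phi'(F_j+t\delta_j)\,dt>0. \tag{5}
$$

Suppose that $|u|\le1$, and define

$$
D_j=\sum_{i<j}|u_i|+|u_j|^2 .
$$

By Taylor's theorem, both $\nabla_jf_j\cdot u_j$ and $p_j\cdot u_j$ equal $\delta_j+O(D_j)$. Square (5) and apply Young's inequality. For small $\eta$, the function $V_j=|u_j|^2$ satisfies

$$
V_j(k+1)\le V_j(k)-c\eta\,\delta_j(k)^2+C\eta D_j(k)^2. \tag{6}
$$

Next consider a window of $N$ samples starting at $k$, with all sums taken over this window. Within it, $u_j$ moves by at most $C\eta\sum|\delta_j|$. Hence (4) and the Cauchy–Schwarz inequality give

$$
\mu NV_j(k)\le\sum_i\big(p_j(x(i))\cdot u_j(k)\big)^2\le C\Lambda^2\sum\delta_j^2+C\sum D_j^2 .
$$

Combining this with (6), we obtain

$$
V_j(k+N)\le(1-\vartheta)V_j(k)+C\eta\sum D_j^2,\qquad \vartheta=\frac{c\eta N}{\Lambda^2}\le\frac12. \tag{7}
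$$

**Theorem 1.** For every $\theta^*$ and $\mu>0$ there are $\eta_0,c,C>0$ such that the following hold for all $\eta\le\eta_0$ and $N\ge1$.

(i) On every stream, if $|u(0)|\le c\Lambda^{-n/2}$, then

$$
|u_j(k)|+|e_j(k)|\le C\Lambda^{(j-1)/2}|u(0)|\le C\Lambda^{-1/2}\qquad(k\le N).
$$

(ii) On every $(\mu,N)$-exciting stream, if $|u(0)|\le c\Lambda^{-n}$, then

$$
|u_j(k)|+|e_j(k)|\le C\Lambda^{j-1}|u(0)|\,e^{-c\eta k/\Lambda^2}\qquad(k\ge0).
$$

**Proof.** In case (i), put $B=\Lambda^{1/2}$ and $\gamma=0$, and consider only times up to $N$. In case (ii), put $B=\Lambda$ and $\gamma=\vartheta/(4N)$.

Suppose that $e^{\gamma k}|u_j(k)|\le U_j$ for all $j$ and all $k<T$, where $\sum_jU_j\le1$. Then $e^{\gamma k}D_j(k)\le\sum_{i<j}U_i+U_j^2$ for $k<T$. It follows that

$$
e^{\gamma T}|u_j(T)|\le C_0\Big(|u(0)|+B\sum_{i<j}U_i+BU_j^2\Big) \tag{8}
$$

for a constant $C_0\ge1$. In case (i), this is obtained by summing (6). In case (ii), iterate (7) over the complete windows and use (6) on the remaining samples. The resulting geometric series has ratio $e^{2\gamma N}(1-\vartheta)\le e^{-\vartheta/2}$, and $\eta N/\vartheta\le CB^2$.

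Choose $A_j=2C_0(1+\sum_{i<j}A_i)$ and $U_j=A_jB^{j-1}|u(0)|$. If $B^n|u(0)|$ is small enough, then $\sum_jU_j\le1$ and $C_0BU_j\le1/2$. The right side of (8) is then at most $U_j$, so induction on $T$ bounds the weights. The error bounds follow from $|e_j|\le C\sum_{i\le j}|u_i|$. ∎

To prove sharpness, we show that correctly labelled data can realize the growth $\eta D_j^2$ permitted by (6). Given a direction $v_j$ in each block $\theta_j$, define the following directional derivatives at $\theta^*$:

$$
g_j=\partial_{v_j}f_j=v_j\cdot p_j,\qquad \psi_j=\partial_{v_{j-1}}f_j,\qquad q_j=\partial_{v_j}^2f_j .
$$

Terms containing $\psi_1$ are omitted throughout. The next lemma is proved in the Appendix.

**Lemma 1.** Let $d,m_1,\dots,m_n\ge2n+2$. The set of $\theta^*$ for which $X$ meets the interior of $K$ has nonempty interior whenever $K$ does. For almost every $\theta^*$ in this set, there are nonzero $v_1,\dots,v_n$ and points $x^1,\dots,x^M$ in the interior of $K$ with two properties.

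(a) The $2n-1$ functions $F_2-F_1,\dots,F_n-F_1,g_1,\dots,g_n$ vanish at each $x^i$ and have independent differentials there.

(b) For each $j$, if $\xi\cdot p_j+\beta\psi_j+\beta'q_j$ vanishes at all the $x^i$, then $\xi\in\mathbb Rv_j$ and $\beta=\beta'=0$.

Fix such a $\theta^*$. We describe weight errors that increase with depth by

$$
u_j=R_jw_j,\qquad R_j=r_jr_{j+1}\cdots r_n,\qquad \lambda_j=r_{j-1}+R_j, \tag{9}
$$

where $w$ is near $v=(v_1,\dots,v_n)$, the vector $r=(r_1,\dots,r_n)$ is small, and $r_0=0$.

For a given $j$, let $\bar u$ have blocks $r_i\cdots r_{j-1}w_i$ for $i\le j$, and zero blocks for $i>j$. Then $\delta_j=R_jE_j$, where

$$
E_j(w,r,x)=\int_0^1\nabla_\theta f_j(\theta^*+tR_j\bar u,x)\cdot\bar u\,dt. \tag{10}
$$

This function is smooth, also at $r=0$, and $E_j(w,0,x)=w_j\cdot p_j(x)$.

By (a) and the implicit function theorem, there are smooth maps $x^i(w,r,\tau)\in X$, defined near $(v,0,0)$, such that

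$$
x^i(v,0,0)=x^i,\qquad E_j\big(w,r,x^i(w,r,\tau)\big)=\tau_j\quad(j=1,\dots,n).
$$

With $r$ held fixed, presenting the admissible sample $x^i(w,r,\tau)$ produces the update

$$
w_j\mapsto w_j-\eta\,\tau_j\,G_j^i(w,r,\tau),\qquad G_j^i=\omega_j\nabla_jf_j. \tag{11}
$$

The maps $G_j^i$ are smooth and independent of $\eta$. If $R_j=0$, then $u_j$ stays zero, and (11) updates $w_j$ as a dummy variable.

**Lemma 2.** There are $\rho_0,c>0$ with the following property. Let $|w-v|\le2\rho_0$, $r\in[0,\rho_0]^n$ and $|\Delta|\le c\eta\lambda_j^2$. Then some $M$ admissible samples replace $w_j$ by exactly $w_j+\Delta$, while all other sub-systems have zero error.

**Proof.** Assume $\lambda_j>0$, since otherwise $\tau=0$ suffices. Consider $x=x^i(w,r,0)$, and let $\chi(t)$ be the integrand in (10). Since $\int_0^1\chi=0$, integration by parts gives

$$
\chi(1)=\int_0^1t\chi'(t)\,dt=R_j\big(\tfrac12q_j(x^i)+O(\rho_0)\big).
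$$

By the definition of $\bar u$, we also have

$$
\chi(1)=w_j\cdot\nabla_jf_j+r_{j-1}\big(\psi_j(x^i)+O(\rho_0)\big).
$$

Write an arbitrary vector as $\xi=\xi'+\beta w_j$ with $\xi'\perp v_j$. The two identities give

$$
\xi\cdot\nabla_jf_j=\xi'\cdot p_j(x^i)-\beta r_{j-1}\psi_j(x^i)+\tfrac12\beta R_jq_j(x^i)+O(\rho_0)\big(|\xi'|+|\beta|\lambda_j\big).
$$

For small $\rho_0$, property (b) therefore implies

$$
\max_i|\xi\cdot G_j^i(w,r,0)|\ge c\big(|\xi'|+|\beta|\lambda_j\big)\ge c\lambda_j|\xi|. \tag{12}
$$

Now apply (11) for $i=1,\dots,M$ in turn, each time at the current $w$. At step $i$, set $\tau_j=s_i$ and set the other components of $\tau$ to zero. Write the total change of $w_j$ as $\eta\Gamma(s)$.

We have $\Gamma(0)=0$, and the second derivatives of $\Gamma$ near zero are bounded uniformly in $w,r,\eta$. The columns of $D\Gamma(0)$ are $-G_j^i(w,r,0)$. By (12), this matrix has a right inverse $A$ of norm at most $C/\lambda_j$. Thus

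$$
|\Gamma(A\zeta)-\zeta|\le C|\zeta|^2/\lambda_j^2 .
$$

For small $c$, the map $\zeta\mapsto\Delta/\eta+\zeta-\Gamma(A\zeta)$ sends the ball $|\zeta|\le2c\lambda_j^2$ into itself. By Brouwer's theorem it has a fixed point, which gives the required samples. ∎

**Theorem 2.** Let $d,m_1,\dots,m_n\ge2n+2$. For almost every $\theta^*$ for which $X$ meets the interior of $K$, there are $\mu,\eta_0,c,C>0$ such that the following hold whenever $\eta\le\eta_0$ and $\eta N\ge C$.

(i) There are initial weights with $|u(0)|\le C\Lambda^{-n/2}$ and a list of $N$ admissible samples such that cycling through the list makes $\theta$ periodic, with $|e_n|\ge c$ at least once in every epoch.

(ii) There are initial weights with $|u(0)|\le C\Lambda^{-n}$ and a $(\mu,N)$-exciting stream on which $\theta$ stays bounded and $e_1,\dots,e_{n-1}$ tend to zero exponentially, but

$$
\limsup_{k\to\infty}|e_n(k)|\ge c .
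$$

In both cases, the initial weights for which such data exist fill a fraction at least $c$ of the stated ball.

**Proof.** We construct two kinds of sample sequence. A *tour* supplies excitation with little net change of the weights. An *ascent* amplifies the weight error.

*Step 1: tours.* Follow the differential equation $\dot w_j=-G_j^1(w,0,0)$, $j=1,\dots,n$, from $v$ for a small fixed time $t_*$. Let $v'$ be the endpoint, and let $x'=x^1(v',0,0)$. Then

$$
v_j'\cdot p_j(x')=0,\qquad v_j'=v_j-t_*\omega_jp_j(x^1)+O(t_*^2).
$$

The output bias ensures that $|p_j|\ge1$. Hence

$$
v_j\cdot p_j(x')=t_*\omega_j|p_j(x^1)|^2+O(t_*^2)\ne0 .
$$

By Lemma 1, the vectors $p_j(x^i)$ span $v_j^\perp$. Together with $p_j(x')$, they therefore span the whole parameter block.

For an integer $L$, put $\tau_*=\frac{t_*}{\eta L}(1,\dots,1)$. A tour of size $L$ consists of the following $(M+3)L$ samples, each evaluated at the current $w$:

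1. $L$ samples $x^1(w,r,\tau_*)$;
2. $L$ copies of $x^1(w,r,0)$;
3. $L$ samples $x^1(w,r,-\tau_*)$;
4. $L$ copies of each $x^i(w,r,0)$.

Parts 2 and 4 do not move the weights. By (11), parts 1 and 3 are Euler schemes for $\dot w_j=-G_j^1(w,r,0)$ and its time reversal. Their step is $t_*/L$, and the vector field is perturbed by $O(1/(\eta L))$. By Gronwall's inequality, each follows the exact flow to within $C/(\eta L)$.

Fix a sufficiently small $\rho\le\rho_0$, on which later constants may depend. Suppose that initially $|w-v|\le\rho$ and $r\in[0,\rho]^n$, and that $\eta L$ is large. The tour then stays in the domain of (11), and the samples in parts 2 and 4 are close to $x'$ and the $x^i$. Consequently

$$
|w_{\rm end}-w_{\rm start}|\le\frac{C}{\eta L},\qquad \sum_{\rm tour}p_jp_j^T\succeq cLI\quad\text{for all }j. \tag{13}
$$

*Step 2: ascents.* Let $\varepsilon^{1/n}\le\rho/2$. Start from

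$$
u_j=\varepsilon\rho^{1-j}w_j,\qquad |w-v|\le\rho/2. \tag{14}
$$

These initial errors form a fixed bounded set of positive volume, scaled by $\varepsilon$. This will give the last assertion of the theorem.

The ascent proceeds in rounds of at most $nM$ samples. Each round rescales some blocks $u_j$ by Lemma 2, and absorbs the scale factors into $r$. Thus it changes $r$ and leaves $w$ unchanged. The rounds are available whenever $|w-v|\le\rho$.

In the first stage, which is empty for $n=1$, take

$$
r_1=\dots=r_{n-1}=s,\qquad r_n=\varepsilon s^{1-n},
$$

and decrease $s$ from $\rho$ to $\varepsilon^{1/n}$. Here $R_j=\varepsilon s^{1-j}$, so $u_1$ is not changed. Since $\lambda_j\ge s$ for $j\ge2$, a round can replace $s$ by $s(1-c\eta s^2)$. This increases $s^{-2}$ by at least $c\eta$.

In the second stage, hold $u_1,\dots,u_{n-1}$ fixed and increase $r_n$ from $\varepsilon^{1/n}$ to $\rho$. For $n\ge2$, the coordinate $r_{n-1}$ decreases correspondingly. Since $\lambda_n\ge r_n$, a round can replace $r_n$ by $r_n(1+c\eta r_n^2)$. This decreases $r_n^{-2}$ by at least $c\eta$.

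The last round of each stage is shortened as needed. Throughout, $r\in[0,\rho]^n$, and the total number of samples is at most

$$
C\eta^{-1}\varepsilon^{-2/n}. \tag{15}
$$

For small $c$, Lemma 2 also allows every round to be undone exactly by another round.

*Step 3: proof of (i).* Take $\varepsilon=C_1(\eta N)^{-n/2}$, with $C_1$ so large that (15) is at most $N/2$. Perform the ascent and then undo it. Pad the list to length $N$ with samples having $\tau=0$. The weights return exactly to their initial values, so the trajectory is periodic.

During the last $C/\eta$ samples of the ascent, $r_n$ rises from at most $\rho/2$ to $\rho$. Thus $u_n$ moves a distance at least $c$. Each sample moves it by at most $C\eta|e_n|$, so one of these samples has $|e_n|\ge c$.

*Step 4: an exciting ascent.* We build the stream in (ii) from segments of length at most $N/4$. On each segment, the average of $p_jp_j^T$ will be at least $2\mu I$, for a fixed $\mu>0$. Any window of $N$ samples contains complete segments of total length at least $N/2$, so (4) will hold.

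Take $\varepsilon=C_1(\eta N)^{-n}$ and $L=\lfloor N/(4(M+4))\rfloor$. Each initial segment consists of a tour of size $L$, followed by as many remaining rounds of the ascent as fit into $L$ samples. By (13), it has the required excitation.

By (15), the ascent finishes within $1+C\varepsilon^{-2/n}/(\eta L)$ segments. Only the tours change $w$, and their total effect is at most

$$
\frac{C}{\eta L}+\frac{C\varepsilon^{-2/n}}{(\eta L)^2}\le\frac\rho2,
$$

provided that first $C_1$ and then $\eta N$ are large. Hence $|w-v|\le\rho$ at the start of every tour and round, as required. At the end, $u_n=\rho w_n$ with $|w_n-v_n|\le\rho$.

*Step 5: preventing convergence.* Design each later segment for the nominal state that has the current $u_n$ and has $u_1=\dots=u_{n-1}=0$. This state has coordinates $r=(0,\dots,0,\rho)$, with $w_j=v_j$ for $j<n$.

Since $\lambda_n=\rho$, Lemma 2 brings $w_n$ to $v_n$ in at most $C/\eta$ samples. Follow these samples by a tour of size $\lceil C_2/\eta\rceil$, where $C_2$ is large enough that it ends with $|w_n-v_n|\le\rho/2$. The segment has length at most $C/\eta\le N/4$. By (13), it has the required excitation after reducing $\mu$ if necessary.

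Now apply this segment to the actual state. The stream built so far extends to an exciting stream by repeating its last segment. For $n\ge2$ and large $\eta N$, we have $|u(0)|\le c\Lambda^{-(n-1)}$. Theorem 1(ii), applied to the first $n-1$ sub-systems, gives

$$
|u_j(k)|\le C\Lambda^{-2}e^{-c\eta k/\Lambda^2}\qquad(j<n).
$$

The increment of $u_n$ is $\eta$ times a locally Lipschitz function of $u$, and the segment has at most $C/\eta$ samples. By Gronwall's inequality, the actual and nominal values of $u_n$ differ by at most $C\Lambda^{-2}$ throughout the segment. For $n=1$ they coincide.

For large $\eta N$, the segment therefore ends with $|w_n-v_n|\le\rho$, and the construction continues indefinitely with bounded weights. In every such segment, $u_n$ travels from near $\rho v_n$ to near $\rho v_n'\ne\rho v_n$ within $C/\eta$ samples. As in Step 3, some sample in the segment has $|e_n|\ge c$. ∎

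Together, the theorems determine the largest safe gain up to constants. Take $\theta^*$ and $\mu$ as in Theorem 2, let $\eta\le\eta_0$, and let pretraining guarantee $|u(0)|\le\varepsilon$ for a small $\varepsilon$. Convergence holds on all $(\mu,N)$-exciting streams if $\eta N\le c\,\varepsilon^{-1/n}$, and can fail if $\eta N\ge C\varepsilon^{-1/n}$.

The gain condition of [1] does not involve $N$, and it holds along these bounded trajectories when $\eta$ is small. It therefore does not ensure convergence from any fixed neighborhood of $\theta^*$, even for $n=1$.

## III. CASE STUDIES

Two analytical case studies are given, corresponding to the two experiments in [1]. The first compares the algorithm with backpropagation. The second concerns the choice of output for online use.

### A. Comparison with Backpropagation

Keep the same network and errors, but propagate each error through all earlier layers:

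$$
\theta(k+1)=\theta(k)-\eta\sum_{j=1}^nl_je_j(k)\nabla_\theta f_j(\theta(k),x(k)). \tag{16}
$$

**Corollary 1.** For small $\eta$, the law (16) converges exponentially to $\theta^*$ on every $(\mu,N)$-exciting stream if $|u(0)|\le c\Lambda^{-1}$. On every stream, $|u(0)|\le c\Lambda^{-1/2}$ implies $|u(k)|\le C|u(0)|$ for $k\le N$.

**Proof.** For any vector $\xi=(\xi_1,\dots,\xi_n)$ and any window satisfying (4),

$$
\sqrt{\mu N}\,|\xi_j|\le\Big(\sum_i\big(\nabla_\theta f_j(\theta^*,x(i))\cdot\xi\big)^2\Big)^{1/2}+C\sqrt N\sum_{j'<j}|\xi_{j'}|.
$$

Induction on $j$ gives

$$
\sum_{i,j}\big(\nabla_\theta f_j(\theta^*,x(i))\cdot\xi\big)^2\ge cN|\xi|^2 .
$$

Moreover, $\nabla_\theta f_j\cdot u=\delta_j+O(|u|^2)$, with the gradient taken at either $\theta$ or $\theta^*$. Hence (6), and under excitation (7), hold for the single block $u$, with $D=|u|^2$ and $\delta^2=\sum_j\delta_j^2$. The proof of Theorem 1 for one block now applies. ∎

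For $n\ge2$ and large $\eta N$, backpropagation thus converges on the stream of Theorem 2(ii), from the same initial weights.

As an example, take the hidden layers 784–150–100–50 used for MNIST in [1], with one output. The convergence radius of (2) has exact order $\Lambda^{-3}$, while that of (16) is at least $c\Lambda^{-1}$. This compares exponents only, since the constants of both methods depend on depth.

### B. Online Use of the Last Sub-system

In the robot experiment of [1], the collaborative layer is linear and the controller uses only the last sub-system. Let $\hat{\mathbf y}=(\hat y_1,\dots,\hat y_n)$. The collaborative weights $\kappa$ are updated by

$$
e_c=\kappa\cdot\hat{\mathbf y}-y,\qquad \kappa(k+1)=\kappa(k)-\eta_ce_c(k)\hat{\mathbf y}(k).
$$

Choose $\eta_c>0$ so that $\eta_c|\hat{\mathbf y}|^2\le1/2$ along the trajectory. This is possible whenever $\theta$ is bounded.

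**Corollary 2.** The collaborative error tends to zero under the hypotheses of Theorem 1(ii). For $n\ge2$, it also tends to zero on both streams constructed in Theorem 2.

**Proof.** Let $\tilde\kappa=\kappa-(1,0,\dots,0)$. Then $\tilde\kappa\cdot\hat{\mathbf y}=e_c-e_1$, which gives the standard least-mean-squares estimate

$$
|\tilde\kappa(k+1)|^2\le|\tilde\kappa(k)|^2-\tfrac12\eta_ce_c(k)^2+\eta_ce_1(k)^2 .
$$

In each case $e_1$ is identically zero or decays exponentially. Hence $\sum_ke_c(k)^2<\infty$. ∎

Convergence of the collaborative error therefore does not certify the sub-system used for control, even with exact labels and persistent excitation.

## IV. CONCLUSION

This paper has determined the pretraining accuracy needed by $n$ concurrently updated sub-systems. It has order $(1+\eta N)^{-n}$ for convergence under persistent excitation, and order $(1+\eta N)^{-n/2}$ for avoiding bursts during $N$ arbitrary admissible samples. Both exponents are attained for almost every sufficiently wide network with a scalar output. These are worst-case results. They do not assert failure for shuffled data or for the trajectories of a particular robot.

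## APPENDIX

We prove Lemma 1. An invertible linear change within each block $\theta_j$ turns a logistic network into a tanh network. The lemma is invariant under such changes, so assume $\sigma=\tanh$. We use the following result.

**Ax–Schanuel theorem [13].** Let $\zeta_1,\dots,\zeta_m$ be analytic germs at a point, such that no nonzero rational linear combination of them is constant. Then

$$
\operatorname{trdeg}_{\mathbb C}\mathbb C(\zeta_1,\dots,\zeta_m,e^{\zeta_1},\dots,e^{\zeta_m})\ge m+\operatorname{rank}D\zeta,
$$

where the rank is the generic rank of the Jacobian.

*A generic base point.* Parametrize the pairs $(\theta^*,x_0)$ satisfying $F_1(x_0)=\dots=F_n(x_0)$ by $x_0$ and all weights other than $a_{20},\dots,a_{n0}$. Let $\ell$ range over the countably many nontrivial integer combinations of the coordinates of $x,z_1,\dots,z_n$. With differentials taken at $x_0$, almost every pair has these properties:

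1. All entries of each $a_j$ are nonzero, and $W_{j,11}/a_{j-1,1}\ne W_{j,12}/a_{j-1,2}$ for $j\ge2$.
2. Every $dh_j$ has rank at least $2n+2$.
3. For every $\ell$, the covectors $d\ell,dF_1,\dots,dF_n$ are independent.

Property 1 is clear. Property 2 follows by induction, since $dh_j$ is an invertible diagonal matrix times $W_j\,dh_{j-1}$.

For property 3, first note that $d\ell\ne0$ almost everywhere. This is immediate if $\ell$ involves only $x$. Otherwise, $d\ell$ is a nonconstant affine function of the weight matrix of the deepest layer involved. Next, $dF_j=a_j^Tdh_j$ ranges over the row space of $dh_j$. By property 2, it avoids the span of the preceding covectors for almost every $a_j$.

Consider the projection $(\theta^*,x_0)\mapsto\theta^*$. It is a submersion wherever property 3 holds, which proves the first assertion of the lemma. By Sard's theorem, almost every $\theta^*$ is a regular value. By Fubini's theorem in submersion charts, the exceptional pairs meet almost every fiber in a null subset of that fiber. Thus, for almost every $\theta^*$ in the lemma, we can fix $x_0\in X$ in the interior of $K$ with properties 1–3.

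*The directions.* Let $v_j$ have components

- $1/a_{j1}$ and $1/a_{j2}$ in the biases $b_{j1}$ and $b_{j2}$;
- a vector $\alpha_j$ in the output weights $a_j$;
- $-2-\gamma_j$ in the output bias $a_{j0}$.

Its other components are zero. Then

$$
g_j=\alpha_j\cdot h_j-h_{j1}^2-h_{j2}^2-\gamma_j .
$$

Choose $\gamma_j$ so that $g_j(x_0)=0$. As $\alpha_j$ varies, $dg_j$ ranges over the row space of $dh_j$. Hence, for almost all $\alpha_1,\dots,\alpha_n$, the covectors

$$
d\ell,\ dF_1,\dots,dF_n,\ dg_1,\dots,dg_n \tag{17}
$$

are independent for every $\ell$. Choose such $\alpha_j$ sufficiently close to the third coordinate vector.

Near $x_0$, the equations in (a) define an analytic manifold $Z$ of dimension $d-2n+1$, and (a) holds at all its points. By (17), no $\ell$ is constant on the germ of $Z$ at $x_0$.

*Algebraic independence.* Let $H=\sum_jm_j$. Apply the Ax–Schanuel theorem to the $d+H$ coordinates of $(x,2z_1,\dots,2z_n)$ on $Z$. Their Jacobian has rank $\dim Z$. Removing the $d$ generators $e^{x_i}$ lowers the transcendence degree by at most $d$. Also, $z_j$ is affine in $h_{j-1}$, and $e^{2z}=(1+\tanh z)/(1-\tanh z)$. Therefore

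$$
\operatorname{trdeg}_{\mathbb C}\mathbb C(x,h_1,\dots,h_n)\ge H+\dim Z. \tag{18}
$$

Let $Y$ be the common value of the $F_j$ on $Z$. In a given layer, drop the index $j$ and write $t=h_j$. The equations $g_j=0$ and $F_j=Y$ can be solved as

$$
t_i=\kappa_i(t_1^2+t_2^2)+L_i\qquad(i=3,4), \tag{19}
$$

where the $\kappa_i$ are constants and $L_i$ is affine in $Y$ and the other coordinates of $t$. Let $\nu_i$ be the coefficient of $t_1$ in $L_i$. When $\alpha_j$ is the third coordinate vector,

$$
(\kappa_3,\nu_3,\kappa_4,\nu_4)=(1,\,0,\,-a_3/a_4,\,-a_1/a_4).
$$

By continuity, our choice of $\alpha_j$ satisfies

$$
\kappa_3\kappa_4(\kappa_3\nu_4-\kappa_4\nu_3)\ne0. \tag{20}
$$

By (19), the field in (18) is generated by $x$, $Y$, and the $h_{ji}$ with $j\ge1$ and $i\ne3,4$. There are $d+1+H-2n=H+\dim Z$ such generators, so they are algebraically independent. We may therefore compare their coefficients in any polynomial identity on $Z$.

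*Linear independence.* Suppose that $\xi\cdot p_j+\beta\psi_j+\beta'q_j=0$ on the germ of $Z$. With $t=h_j$ and $s=h_{j-1}$, differentiation of (1) expresses this identity as

$$
A(t)+\sum_i(1-t_i^2)B_i(s)+2\beta'\sum_{i=1}^2\frac{(\alpha_i-t_i)(1-t_i^2)}{a_i}=0, \tag{21}
$$

where

$$
B_i(s)=a_i\Big(P_i(s)+\beta\sum_{k=1}^2\frac{W_{j,ik}}{a_{j-1,k}}(1-s_k^2)\Big).
$$

Here $A$ and the $P_i$ are affine functions whose coefficients are the components of $\xi$. The term in $\beta$ is absent for $j=1$.

Substitute (19) into (21), and compare coefficients in the free coordinates of $t$.

- The coefficients of $t_1^4$ and $t_1t_2^2$ give $\kappa_3^2B_3+\kappa_4^2B_4=0$ and $\kappa_3\nu_3B_3+\kappa_4\nu_4B_4=0$. By (20), $B_3=B_4=0$.
- The coefficient of $t_1^3$ then gives $\beta'=0$.
- The coefficient of $t_i^2$ gives $B_i=0$ for $i\ge5$.
- The quadratic part of $A(t)$ is a constant multiple of $t_1^2+t_2^2$. Hence $B_1$ and $B_2$ equal the same constant.

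Subtract that constant times $v_j$ from $\xi$. Since $g_j=0$ on $Z$, the identity is preserved, and now $A$ and all the $B_i$ vanish on $Z$.

As $Y$ and the other free coordinates vary, (19) parametrizes the whole paraboloid $g_j=0$ in the variable $t$. This paraboloid lies in no hyperplane, so $A$ is the zero affine function.

If $j=1$, then $s=x$ is free, so every $P_i$ is zero. If $j\ge2$, then $B_1$ vanishes on the paraboloid $g_{j-1}=0$. Eliminate $s_3$ by this equation and compare the coefficients of $s_1^2$ and $s_2^2$. This gives

$$
\beta\Big(\frac{W_{j,11}}{a_{j-1,1}}-\frac{W_{j,12}}{a_{j-1,2}}\Big)=0 .
$$

By property 1, $\beta=0$. Each $P_i$ then vanishes on that paraboloid and is zero.

Thus the original $\xi$ is a multiple of $v_j$, and $\beta=\beta'=0$. Each space of possible relations is finite-dimensional, so finitely many points $x^1,\dots,x^M\in Z$ enforce this conclusion for all $j$. This proves (b). ∎
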